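# Approximate Replicability through the Perturbed Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner can return *similar* hypotheses on two independent samples without leaving its hypothesis class. Approximate replicability, which requires similar outputs under a shared random seed, is known to be achievable for every VC class, but by improper learners. We settle the proper case by comparing outputs through the Perturbed Variation (PV) of Harel and Mannor. A maximum matching argument gives every VC class a proper agnostic learner, of polynomial sample complexity, whose output distributions on two samples are close in PV. However, a shared seed cannot in general replace the matching: some class of VC dimension 2 has no proper approximately replicable learner at any sample size. Hence the equivalence between replicability and statistical indistinguishability fails when equality is relaxed to similarity. For VC dimension $d\ge2$ and small $\gamma$, the best guaranteed probability that two proper runs are accurate and agree to within $\gamma$ is $\gamma^{\Theta(d)}$, and the matching learner attains it. Proper approximate replicability remains possible in VC dimension 1, and for halfspaces and neural networks of fixed architecture.

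## 1 Introduction

Two teams that fit the same model to independent data from one source would like to obtain similar classifiers. Accuracy does not ensure this: when no hypothesis fits the data well, two nearly optimal hypotheses may disagree on much of the population. Replicability [2] asks that the teams obtain identical outputs when they share a random seed. Its seed-free counterpart asks that their output distributions be close in Total Variation (TV). On countable domains the two requirements are equivalent [3, 4], and both are so strict that thresholds cannot be learned under them.

Hopkins, Impagliazzo and Ye [5] relaxed equality to similarity, allowing the outputs to disagree on a small fraction of the population. They showed that every class of finite VC dimension can then be learned. Their general learner aggregates many hypotheses, so it is improper. Yet the class is often part of the task, as when a linear rule or a network of a given architecture is required. This leaves two questions which, to our knowledge, have been open.

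1. Does every VC class have a *proper* approximately replicable learner?
2. Is approximate replicability equivalent to closeness of the output distributions, as exact replicability is?

Our starting point is the Perturbed Variation [1], a score designed to turn equality testing into similarity testing. It relaxes the TV by letting mass move a short distance for free, and between finite sets it is computed by a maximum matching. We apply it to sets of *hypotheses*. Each team forms a largest well-separated list of nearly optimal hypotheses. The two lists may be disjoint, but their maximality forces an almost perfect matching between them.

What remains is for the teams to select matched elements without communicating. We prove that this is impossible, and that no other proper learner avoids the difficulty. Both questions therefore have negative answers.

| Requirement | Shared seed | Close output distributions |
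|---|---|---|
| Equal outputs | Fails for thresholds [3] | Fails for thresholds [4] |
| Similar outputs, improper | All VC classes [5] | All VC classes, by [5] |
| Similar outputs, proper | **Fails in VC dimension 2** | **All VC classes** |

## 2 Similarity of Learned Hypotheses

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. The domain is countable, except in Theorem 6(b), where it is Euclidean. For a distribution $D$ on $\mathcal X\times\{0,1\}$, define the excess error and the distance
$$\mathcal E_D(h)=\mathbb P_D[h(X)\ne Y]-\inf_{f\in\mathcal H}\mathbb P_D[f(X)\ne Y],\qquad \Delta_D(h,h')=\mathbb P_D[h(X)\neq h'(X)].$$
Their empirical versions on a sample $S$ are $\mathcal E_S$ and $\Delta_S$. The parameters $\alpha,\beta,\gamma,\rho$ lie in $(0,1)$, and $S,S'\sim D^n$ are independent.

A learner maps a sample and a seed $r$ to a hypothesis $\mathcal A(S;r)$. It is *proper* if its output is always in $\mathcal H$. It is *$(\alpha,\beta)$-accurate* if, for every $D$, its excess error is at most $\alpha$ with probability at least $1-\beta$.

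**Definition 1** ([5]). A learner is *$(\rho,\gamma)$-approximately replicable* if for every $D$
$$\mathbb P_{S,S',r}\big[\Delta_D(\mathcal A(S;r),\mathcal A(S';r))>\gamma\big]\le\rho .$$

**Definition 2.** The PV [1] between distributions $P,Q$ on hypotheses is
$$\mathrm{PV}(P,Q,\gamma,\Delta_D)=\inf_\mu\ \mathbb P_{(h,h')\sim\mu}[\Delta_D(h,h')>\gamma],$$
where $\mu$ ranges over the couplings of $P$ and $Q$. Let $\mathcal A(S)$ denote the law of $\mathcal A(S;r)$. A learner is *$(\rho,\gamma)$-PV-indistinguishable* if for every $D$
$$\mathbb E_{S,S'}\,\mathrm{PV}(\mathcal A(S),\mathcal A(S'),\gamma,\Delta_D)\le\rho .$$

A shared seed defines a coupling, so Definition 1 implies Definition 2. If the event $\Delta_D(h,h')>\gamma$ is replaced by $h\ne h'$, the definitions become replicability and TV indistinguishability.

### 2.1 The PV between two lists

Let $A,A'$ be finite nonempty sets of hypotheses. As in [1], form the bipartite graph that joins $h\in A$ to $h'\in A'$ when $\Delta_D(h,h')\le\gamma$, and let $\nu(A,A')$ be the size of a maximum matching. Place mass $1/\max(|A|,|A'|)$ on each matched pair and couple the remaining mass arbitrarily. This gives
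$$\mathrm{PV}(\mathrm{Unif}(A),\mathrm{Unif}(A'),\gamma,\Delta_D)\le \mathrm{um}(A,A'):=1-\frac{\nu(A,A')}{\max(|A|,|A'|)}.\tag{1}$$
Thus it suffices to produce lists whose unmatched fraction $\mathrm{um}$ is small.

### 2.2 A proper learner

For $t\in[-1,2]$, call $A\subseteq\mathcal H$ *$t$-feasible for $S$* if
$$\mathcal E_S(h)\le\frac{(2+t)\alpha}{4}\quad\text{for all }h\in A,\qquad \Delta_S(h,h')>\frac{(3-t)\gamma}{4}\quad\text{for all distinct }h,h'\in A.$$
Feasibility for $D$ is defined in the same way. Both constraints loosen as $t$ grows.

> **Algorithm 1.** *Learning from a maximum packing*
>
> **Input:** a sample $S$, accuracy $\alpha$, and perturbation $\gamma$.
>
> 1. Draw $t$ uniformly from $[0,1]$.
> 2. Let $A_t(S)$ be a set of maximum cardinality that is $t$-feasible for $S$, with ties broken by a fixed rule.
>
> **Output:** a uniformly random element of $A_t(S)$.

The list is nonempty because an empirical risk minimizer exists. It is finite because its members label $S$ differently.

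## 3 Related Work

Replicability was defined by Impagliazzo et al. [2]. Bun et al. [3] and Kalavasis et al. [4] related it to differential privacy, so it inherits the lower bound of Alon et al. [6] for classes of infinite Littlestone dimension. Recent work studies its sample complexity and composition [7, 8]. All of these results concern equal outputs.

The closest work is that of Hopkins et al. [5]. It supplies Definition 1 and improper learners for all VC classes. Proper learners were available in special cases, such as finite classes [3] and thresholds [5]. The realizable case is immediate, since two hypotheses of error at most $\gamma/2$ are within distance $\gamma$. Our question therefore concerns agnostic learning. An analogous gap between proper and improper learning is known for adversarial robustness [9].

The passage from TV indistinguishability to replicability uses correlated sampling, which couples a whole family of distributions almost optimally with one seed. Li and Anantharam [10] studied such couplings for general transport costs and showed that they need not exist. A result of that kind obstructs one way of converting a given learner, whereas our lower bound applies to every proper learner.

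From Harel and Mannor [1] we take the score and its reduction to matching; we do not use their convergence bounds. Several other ingredients are classical. Matching two extremal nets is a known construction of Haar measure [11], and random cutoffs are standard in replicable algorithms [2]. Our hard class is modeled on the tiles of the Walsh phase plane [12], and its analysis uses Lindsey's bound for the inner product [13]. Lemma 11 is a finite Hilbert space version of Kalton's theorem on interlaced sets [14]. Our use of Ramsey's theorem follows [6].

## 4 Analysis

This section states the results for general VC classes. All proofs appear in the supplementary material. The first theorem shows that finite VC dimension suffices for proper PV-indistinguishable learning. It is also necessary, as it is for any PAC learning.

**Theorem 3.** *Algorithm 1 is proper, $(\alpha,\beta)$-accurate and $(\rho,\gamma)$-PV-indistinguishable with sample size*
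$$n=O\!\left(\frac{d^2\log^2(120/\gamma)}{\rho^2\min(\alpha,\gamma)^2}\Big(d+\log\frac1{\beta\rho}\Big)\right).$$

The coupling in this theorem is a matching, and it depends on both samples. The next theorem shows that such dependence is unavoidable. Let $h,h'$ be the outputs of two runs with a shared seed, and define
$$\mathrm{Succ}(\mathcal A,D,\alpha,\gamma)=\mathbb P\big[\mathcal E_D(h)\le\alpha\ \text{ and }\ \Delta_D(h,h')\le\gamma\big].$$

**Theorem 4.** *For every prime $q$ and every $k\ge1$ there is a countable class $\mathcal H_{q,k}$ of VC dimension at most $2k$ with the following properties. Let $\mathcal A$ be any proper learner for it, of any sample size, and let $\delta>0$.*

*(a) If $q=2$, $k=1$ and $\alpha+\gamma<1/2$, then some finitely supported $D$ has $\mathrm{Succ}(\mathcal A,D,\alpha,\gamma)\le\frac12+\delta$.*

*(b) If $\alpha,\gamma\le1/(8q)$, then some finitely supported $D$ has $\mathrm{Succ}(\mathcal A,D,\alpha,\gamma)\le(4/q)^{k/2}+\delta$.*

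*Both statements hold even if each run also has private coins.*

An accurate and approximately replicable learner has $\mathrm{Succ}\ge1-\beta-\rho$. So, for example, $\mathcal H_{2,1}$ has no proper such learner with $\alpha=\beta=\gamma=\rho=0.2$. By Theorem 3, the same class has a proper PV-indistinguishable learner for all parameter values. This answers both questions of Section 1.

The proof also applies to finite truncations $\mathcal H^N_{2,1}$, which have $(N+1)2^{N+1}$ hypotheses. With the parameters above they require $\Omega(\log^*N)$ examples, although their VC dimension is at most 2.

Together, the two theorems determine how much agreement a proper learner can guarantee. Define
$$R_d(\gamma)=\inf_{\mathcal H:\ \mathrm{VC}(\mathcal H)\le d}\ \ \sup_{n,\ \mathcal A\text{ proper}}\ \ \inf_D\ \mathrm{Succ}(\mathcal A,D,\gamma,\gamma).$$

**Corollary 5.** *For $d\ge2$ and $\gamma\le1/128$,*
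$$(\gamma/120)^d\le R_d(\gamma)\le(64\gamma)^{d/6}.$$

The lower bound is obtained when each team picks an element of its list independently and hopes to hit a matched pair. In the worst case, no use of the seed improves on this by more than a constant factor in the exponent.

## 5 Procedures for Structured Classes

The obstruction in Theorem 4 is a tie that cannot be broken consistently. We give two procedures that break ties using a linear order.

Call a class $\{h_w:w\in\mathcal W\subseteq\mathbb R^p\}$ on a Euclidean domain *definable* if $\mathcal W$ and $\{(x,w):h_w(x)=1\}$ are definable in an o-minimal expansion of the real field [15]. Examples are halfspaces, polynomial threshold functions of bounded degree, and decision trees of bounded size. By Wilkie's theorem [16], so are networks of fixed architecture with ReLU or sigmoid activations.

**Theorem 6.** *In each of the following cases, $\mathcal H$ has a proper, $(\alpha,\beta)$-accurate and $(\rho,\gamma)$-approximately replicable learner for all $\alpha,\beta,\rho,\gamma$.*

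*(a) $\mathcal H$ has VC dimension at most 1. Here $n=O\big((\alpha\gamma\rho)^{-2}\log\frac{2}{\beta\rho}\big)$ suffices.*

*(b) $\mathcal H$ is definable. Here $n$ depends on $\mathcal H,\alpha,\beta,\rho,\gamma$, but not on $D$.*

Part (a) shows that dimension 2 in Theorem 4(a) is the smallest possible. The first procedure orders the class and takes an early hypothesis below a random error cutoff. The second fixes the parameters one at a time, with new random cutoffs for each. Both are given in Appendix A.4.

## 6 Discussion

Relaxing equality to similarity separates two notions of stability that coincide in the exact setting. For every VC class, two teams can produce lists of good hypotheses that match almost perfectly. For some classes they cannot agree on a member of those lists, however much data they have.

Several questions remain. We do not claim that the cubic dependence on $d$ in Theorem 3 is optimal, and we have not addressed running time. Theorem 6(b) gives no useful numerical bound, and a polynomial bound for halfspaces would be valuable. Finally, we do not have a combinatorial characterization of proper approximately replicable learning. Theorems 4 and 6 show that neither the VC dimension nor the Littlestone dimension provides one.

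## A Supplementary Material

Call a sample *$\eta$-typical* if $|\mathcal E_S-\mathcal E_D|\le\eta$ on $\mathcal H$ and $|\Delta_S-\Delta_D|\le\eta$ on $\mathcal H\times\mathcal H$. Symmetric differences of hypotheses form a class of VC dimension $O(d)$. By uniform convergence [17], a sample of size $O((d+\log(1/\delta))/\eta^2)$ is therefore $\eta$-typical with probability at least $1-\delta$.

### A.1 Proof of Theorem 3

Fix $D$. For $t\in[-1,2]$, let $M(t)$ be the largest size of a set that is $t$-feasible for $D$. The function $M$ is nondecreasing, and $M(-1)\ge1$. Haussler's theorem [18] bounds the size of an $\epsilon$-separated subset of $(\mathcal H,\Delta_D)$ by $e(d+1)(2e/\epsilon)^d$. Taking $\epsilon=\gamma/4$ and using $e(d+1)\le(2e)^d$ gives
$$M(2)\le(120/\gamma)^d.\tag{2}$$

We state the main lemma, deduce the theorem, and then prove the lemma.

**Lemma 7.** *Let $0<\eta\le1$, and let $S,S'$ be $\frac{\eta}{4}\min(\alpha,\gamma)$-typical. For every $t\in[0,1]$, the lists $A_t(S)$ and $A_t(S')$ are $(t+\eta)$-feasible for $D$, and*
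$$\mathrm{um}(A_t(S),A_t(S'))\le\log_2M(t+\eta)-\log_2M(t-\eta).$$

*Proof of Theorem 3.* Set $\eta=\rho/(4d\log_2(120/\gamma))$. With the stated $n$, each sample is $\frac\eta4\min(\alpha,\gamma)$-typical except with probability $\min(\beta,\rho/4)$. On such a sample the list is $2$-feasible for $D$, so all its members have excess error at most $\alpha$. This proves accuracy.

Suppose both samples are typical. Couple the runs by using the same $t$ and then the coupling in (1). With $f=\log_2M\ge0$, Lemma 7 and (2) give
$$
\begin{aligned}
\mathrm{PV}(\mathcal A(S),\mathcal A(S'),\gamma,\Delta_D)&\le\int_0^1\mathrm{um}(A_t(S),A_t(S'))\,dt\\
&\le\int_{1-\eta}^{1+\eta}f-\int_{-\eta}^{\eta}f\ \le\ 2\eta f(2)\ \le\ \frac\rho2.
\end{aligned}\tag{3}
$$
Atypical samples add at most $\rho/2$ to the expected PV. ∎

*Proof of Lemma 7.* Write $A=A_t(S)$, $A'=A_t(S')$ and $M^\pm=M(t\pm\eta)$. By typicality, a set that is $(t-\eta)$-feasible for $D$ is $t$-feasible for each sample. Hence $|A|,|A'|\ge M^-$. Likewise, a set that is $t$-feasible for either sample is $(t+\eta)$-feasible for $D$.

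By König's theorem, the bipartite graph of Section 2.1 has an independent set $I$ of size $|A|+|A'|-\nu$, where $\nu=\nu(A,A')$. Two members of $I$ from the same list are at distance greater than $(3-t-\eta)\gamma/4$. Two members from different lists are nonadjacent, so their distance exceeds $\gamma$; in particular they are distinct hypotheses. Thus $I$ is itself $(t+\eta)$-feasible for $D$, and
$$|A|+|A'|-\nu\le M^+.$$
Assume $|A|\ge|A'|$. Then
$$\mathrm{um}(A,A')=\frac{|A|-\nu}{|A|}\le\frac{M^+-|A'|}{|A|}\le\frac{M^+}{M^-}-1 .$$
The claim follows from $\mathrm{um}\le1$ and the inequality $\min(1,z-1)\le\log_2z$ for $z\ge1$. ∎

### A.2 Proof of Theorem 4

We define the class and an experiment, and state three lemmas. Their proofs follow the proof of the theorem.

For a sequence $x$, let $x_{\le\ell}$ be the sequence obtained by setting all entries of index above $\ell$ to zero, and let $x_{>\ell}=x-x_{\le\ell}$.

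**Definition 8 (Tiles).** Let $N\in\mathbb N\cup\{\infty\}$. A *point* is a triple $p=(x,y,\sigma)$, where $x,y$ are finitely supported sequences of length $N$ over $\mathbb F_q$ and $\sigma\in\mathbb F_q$. At an integer level $0\le\ell\le N$, its *box* and *phase* are
$$\mathrm{box}_\ell(p)=(x_{\le\ell},\,y_{>\ell}),\qquad \mathrm{ph}_\ell(p)=\sigma-\sum_{j\le\ell}x_jy_j .$$
A *tile* of level $\ell$ is the set of all points with a given box and a given phase at that level. The domain of $\mathcal H^N_{q,k}$ consists of $k$ disjoint copies of the point set, called *blocks*. A hypothesis is a union of $k$ tiles, one in each block, identified with its indicator. We put $\mathcal H_{q,k}=\mathcal H^\infty_{q,k}$.

**Lemma 9.** *(i) If $p,p'$ have the same box at level $\ell$ and the same box at level $\ell'$, then*
$$\mathrm{ph}_\ell(p)-\mathrm{ph}_\ell(p')=\mathrm{ph}_{\ell'}(p)-\mathrm{ph}_{\ell'}(p').$$
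*(ii) The VC dimension of $\mathcal H^N_{q,k}$ is at most $2k$.*

**The experiment.** Fix a proper learner of sample size $n$ and a finite $N_1\le N$. The *core* consists of independent uniform vectors $x^i,y^i\in\mathbb F_q^{N_1}$ for $i\in[k]$, padded with zeros. Put $\Phi_i(\ell)=\sum_{j\le\ell}x^i_jy^i_j$.

For levels $w<u$ and $\sigma\in\mathbb F_q$, let $e(i,w,u,\sigma)$ be the point $(x^i_{\le u},y^i_{>w},\sigma)$ of block $i$, with label 1. Its *offset* is $\theta=\sigma+\Phi_i(w)$. At every level $\ell\in[w,u]$ this point satisfies
$$\mathrm{box}_\ell=(x^i_{\le\ell},y^i_{>\ell}),\qquad \mathrm{ph}_\ell=\theta-\Phi_i(\ell).\tag{4}$$

A *template* is a set $T\subseteq[N_1]$ of size $2n$. A *run on $T$* has three steps.

1. List the lower half of $T$ in random order as $w_1,\dots,w_n$. Independently, list the upper half in random order as $u_1,\dots,u_n$.
2. Draw independent uniform $i_s\in[k]$ and $\sigma_s\in\mathbb F_q$. Apply the learner to the examples $e(i_s,w_s,u_s,\sigma_s)$, $s\in[n]$, and let $h$ be its output.
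3. Define $g_T\in\mathbb F_q^k$ as follows. Its $i$th coordinate is the offset of the first example of block $i$ that lies in $h$. If there is no such example, the coordinate is $\Phi_i(\min T)$.

Two runs share $\omega=(\text{core},\text{seed})$. All their other randomness, including any private coins, is independent.

The next lemma shows that the runs cannot coordinate when one template lies entirely below the other.

**Lemma 10.** *If $\min T'-\max T\ge\Lambda\ge1$, then for every $c\in\mathbb F_q^k$*
$$\mathbb P[g_{T'}-g_T=c]\le q^{-k}+q^{-\Lambda/2}.$$

The last lemma transfers this conclusion to interleaved templates.

**Lemma 11.** *For all integers $m,L\ge1$ and all $\epsilon\in(0,1)$ there is $N_0=N_0(m,L,\epsilon)$ with the following property. Assign to each $m$-subset $T$ of an ordered set of size $N_0$ two vectors $a_T,b_T$ in the unit ball of a real Hilbert space. Then there is a subset $W$ of size $L$ such that $\langle a_T,b_{T'}\rangle$ varies by at most $\epsilon$ over all pairs of disjoint $m$-subsets $T,T'\subseteq W$. Moreover,*
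$$\log^*N_0\le2m+\log^*(mL/\epsilon)+O(1).$$

*Proof of Theorem 4.* Assume $\delta<1$. In case (a) put $\tau=\frac12-\alpha-\gamma$, and in case (b) put $\tau=1/(2q)$. Let $B\subseteq\mathbb F_q^k$ be the set of vectors with at least $k/2$ zero coordinates. In case (a), $|B|q^{-k}=1/2$. In general, $|B|q^{-k}\le2^kq^{-k/2}=(4/q)^{k/2}$. It therefore suffices to find $D$ with $\mathrm{Succ}\le|B|q^{-k}+\delta$.

*Parameters.* Choose $n_1$ with $2k(1-\tau/k)^{n_1}\le\delta/4$. Give the learner $n_1$ additional examples, which it ignores, and let $n$ be the resulting sample size. Choose an integer $\Lambda$ with $q^{k-\Lambda/2}\le\delta/4$, and let $L=2\lceil16n^2/\delta\rceil$. Put
$$N_1=\Lambda\cdot N_0(2n,\,L,\,\delta q^{-k/2}/4).$$

*Choice of levels.* In $L^2(\omega)\otimes\ell_2(\mathbb F_q^k)$ define
$$a_T(\omega,c)=\mathbb P[g_T=c\mid\omega],\qquad b_T(\omega,c)=q^{-k/2}\,\mathbb P[g_T-c\in B\mid\omega].$$
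Both vectors have norm at most 1. Since the runs are independent given $\omega$,
$$\mathbb P[g_{T'}-g_T\in B]=q^{k/2}\langle a_T,b_{T'}\rangle .$$
Apply Lemma 11 to the multiples of $\Lambda$ in $[N_1]$, obtaining $W$. As $L\ge4n$, the set $W$ contains two templates of which one lies entirely below the other, and Lemma 10 applies to that pair. Hence all disjoint templates $T,T'\subseteq W$ satisfy
$$\mathbb P[g_{T'}-g_T\in B]\le|B|q^{-k}+\delta/2.\tag{5}$$

*The distribution.* Split $W$ into its lower and upper halves $W^-$ and $W^+$. Given the core, let $D$ be the law of $e(i,w,u,\sigma)$ for independent uniform $i\in[k]$, $w\in W^-$, $u\in W^+$ and $\sigma\in\mathbb F_q$. Write $D(h)$ for the mass of the set $h$, and $D_i(h)$ for its mass conditional on block $i$. All labels are 1, so the error of $h$ is $1-D(h)$.

Let $\ell^*=\max W^-$. By (4), all support points of block $i$ have the same box at level $\ell^*$, and the offset of each is its phase at $\ell^*$ plus $\Phi_i(\ell^*)$. Lemma 9(i) then gives:

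> $(*)$ All support points in one tile, of any level, have the same offset.

The offset is uniform under $D_i$, so $D_i(h)\le1/q$ for every hypothesis. Suitable tiles of level $\ell^*$ attain equality. Thus $\mathcal E_D(h)=1/q-D(h)$.

*Success forces equal offsets.* On the success event,
$$D(h\cap h')\ge D(h)-\Delta_D(h,h')\ge1/q-\alpha-\gamma.$$
Call block $i$ *good* if $D_i(h\cap h')\ge\tau$. In case (a) the only block is good. In case (b), if a fraction $\phi$ of the blocks is good, then $\frac3{4q}\le\frac\phi q+\frac{1-\phi}{2q}$, so $\phi\ge1/2$.

Now draw the core, the seed, and two samples from $D$. We discard two events.

- Some run has a block in which its output has conditional mass at least $\tau$ but contains no example of that run. The $n_1$ ignored examples are independent of the output given the core, so this has probability at most $2k(1-\tau/k)^{n_1}\le\delta/4$.
- The $4n$ sampled levels are not all distinct. This has probability at most $8n^2/L\le\delta/4$.

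When the levels are distinct, they form disjoint templates $T,T'\subseteq W$. Conditional on these templates, the two executions are distributed as runs on $T$ and $T'$, so (5) applies.

Outside the discarded events, consider a good block $i$. The tiles of $h$ and $h'$ in that block share a support point, and each contains an example of its own run. By $(*)$, the $i$th coordinates of $g_T$ and $g_{T'}$ are equal. Success thus implies $g_{T'}-g_T\in B$, and so
$$\mathbb E_{\text{core}}\,\mathrm{Succ}(\mathcal A,D,\alpha,\gamma)\le|B|q^{-k}+\delta .$$
Some core satisfies this bound, which proves the theorem.

The argument applies to $\mathcal H^N_{q,k}$ whenever $N\ge N_1$. For fixed $q,k,\tau,\delta$ we have $\log^*N_1=O(n)$, which gives the $\Omega(\log^*N)$ bound of Section 4. ∎

*Proof of Lemma 9.* (i) Suppose $\ell<\ell'$. The two points have the same $x_j$ for $j\le\ell'$ and the same $y_j$ for $j>\ell$. Hence $\mathrm{ph}_\ell-\mathrm{ph}_{\ell'}=\sum_{\ell<j\le\ell'}x_jy_j$ takes the same value on both.

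(ii) It suffices to show that three points of one block cannot be shattered. If they are, they lie in a common tile, of some level $\ell$. By (i), two of them share a tile of level $\ell'\ge\ell$ exactly when their sequences $x_{\le\ell'}$ agree. So the traces on the three points of tiles of level at least $\ell$ form a laminar family: any two are nested or disjoint. The same holds for levels $\ell'\le\ell$, using $y_{>\ell'}$. A laminar family contains at most one of the three pairs of points, so some pair is not a trace. ∎

*Proof of Lemma 10.* Let $\Gamma=\{j:\max T<j\le\min T'\}$, and write $x^i_\Gamma,y^i_\Gamma$ for the restrictions of the core to $\Gamma$.

In the run on $T$, each $x^i$ is truncated at a level at most $\max T$, and $\Phi_i$ is evaluated only at such levels. Thus $g_T$ does not depend on any $x^i_\Gamma$.

In the run on $T'$, the examples contain $y^i_j$ only for $j>\min T'$. So neither the examples nor the output depend on any $y^i_\Gamma$. The function $\Phi_i$ is evaluated only at levels at least $\min T'$. Therefore the $i$th coordinate of $g_{T'}$ equals $\langle x^i_\Gamma,y^i_\Gamma\rangle$ plus a term that depends on none of $y^1_\Gamma,\dots,y^k_\Gamma$.

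Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Take a nonzero $\lambda\in\mathbb F_q^k$ and an index $i$ with $\lambda_i\neq0$. Condition on all randomness except $(x^i_\Gamma,y^i_\Gamma)$. Then
$$\chi(\lambda\cdot(g_{T'}-g_T))=\chi(\lambda_i\langle x^i_\Gamma,y^i_\Gamma\rangle)\,F(x^i_\Gamma)\,G(y^i_\Gamma)$$
for functions $F,G$ of modulus one. The matrix $(\chi(\lambda_i\langle x,y\rangle))_{x,y\in\mathbb F_q^\Gamma}$ is $q^{|\Gamma|/2}$ times a unitary matrix. Hence the expectation has modulus at most $q^{-|\Gamma|/2}\le q^{-\Lambda/2}$. Fourier inversion on $\mathbb F_q^k$ completes the proof. ∎

*Proof of Lemma 11.* Put $\epsilon'=\epsilon/(5m^2)$, $J=\lceil e^{1+\pi/\epsilon'}\rceil$ and $L'=\max(L,J+2m)$. A *pattern* is a division of $2m$ ordered positions into $m$ positions for $T$ and $m$ for $T'$. Color each $2m$-set by recording, for every pattern, the value $\langle a_T,b_{T'}\rangle$ rounded down to a multiple of $\epsilon'$. There are at most $K=\lceil2/\epsilon'+2\rceil^{4^m}$ colors.

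By the Erdős–Rado theorem [19], a monochromatic set of size $L'$ exists once $N_0$ is a tower of twos of height $2m$ with top entry $O(L'K\log K)$. This gives the stated bound on $\log^*N_0$. On that set, each pattern $P$ has a number $c_P$ within $\epsilon'$ of all inner products with pattern $P$.

Suppose $P$ and $P'$ differ by exchanging two adjacent positions, where $T$ has the earlier one in $P$. Fix the other $2m-2$ elements so that $J$ elements $e_1<\dots<e_J$ of the monochromatic set remain available for those two positions. Let $T_s$ use $e_s$, and let $T'_t$ use $e_t$. The pair $(T_s,T'_t)$ has pattern $P$ if $s<t$, and pattern $P'$ if $s>t$.

Hilbert's inequality [20] states that the matrix with zero diagonal and off-diagonal entries $1/(t-s)$ has operator norm at most $\pi$. Apply it in each coordinate of an orthonormal basis and use Cauchy–Schwarz. This yields
$$\pi J\ge\Big|\sum_{s\ne t}\frac{\langle a_{T_s},b_{T'_t}\rangle}{t-s}\Big|\ge\big(|c_P-c_{P'}|-2\epsilon'\big)\sum_{s<t}\frac1{t-s}.$$
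The last sum is at least $J(\ln J-1)$, so $|c_P-c_{P'}|\le3\epsilon'$.

Any two patterns are connected by at most $m^2$ adjacent exchanges. All the inner products therefore lie within $3m^2\epsilon'+2\epsilon'\le\epsilon$ of each other. Take $W$ to be any $L$ elements of the monochromatic set. ∎

### A.3 Proof of Corollary 5

For the upper bound, Bertrand's postulate gives a prime $q$ with $1/(16\gamma)\le q\le1/(8\gamma)$. Apply Theorem 4(b) with $k=\lfloor d/2\rfloor\ge d/3$, and let $\delta\to0$.

For the lower bound, use Algorithm 1 with $\alpha=\gamma$. Let the seed contain $t$ and an independent uniform number for each of the countably many possible samples. On sample $S$, the learner uses the number attached to $S$ to select from its list.

Suppose both samples are typical, as in the proof of Theorem 3. If $S=S'$, the runs succeed. Otherwise the two selections are independent given $t$. By (2), they form a matched pair with probability
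$$\frac{\nu(A,A')}{|A||A'|}\ge\big(1-\mathrm{um}(A,A')\big)(\gamma/120)^d .$$
By (3), it follows that $\mathrm{Succ}\ge(1-\rho/2)^2(\gamma/120)^d$ for every $D$. Let $\rho\to0$. ∎

### A.4 Proof of Theorem 6

**Part (a).** Fix $h_0\in\mathcal H$ and put $\mathcal H_x=\{h:h(x)\ne h_0(x)\}$. These sets form a laminar family. Indeed, if $\mathcal H_x$ and $\mathcal H_{x'}$ intersect and neither contains the other, then together with $h_0$ they shatter $\{x,x'\}$.

There is consequently a linear order on $\mathcal H$ in which every $\mathcal H_x$ is an interval. For a finite subclass, use a depth-first traversal of the laminar family. The general case follows by compactness, since the requirement constrains only triples of hypotheses.

Let $v_x(h)$ be 0, 1 or 2 according to whether $h$ lies before, in, or after $\mathcal H_x$, with $v_x\equiv0$ if $\mathcal H_x$ is empty. Let $V_D(h)$ and $V_S(h)$ be the population and sample means of $v_x(h)$. Every $v_x$ is nondecreasing, and $h(x)\ne h'(x)$ implies $v_x(h)\ne v_x(h')$. Therefore
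$$\Delta_D(h,h')\le|V_D(h)-V_D(h')|.\tag{6}$$
For $j=1,2$, the sets $\{x:v_x(h)\ge j\}$ form a chain as $h$ varies. So $V_S$ converges uniformly to $V_D$ at the rate for VC dimension 1.

> **Procedure 1.** Draw $t$ uniformly from $[\alpha/4,\alpha/2]$ using the seed. Among the hypotheses with $\mathcal E_S(h)\le t$, output one that minimizes $V_S(h)$.

The minimum is attained because $V_S$ takes finitely many values. Set $\eta=\alpha\gamma\rho/36$. With the stated $n$, except with probability $\min(\beta,\rho/4)$, a sample is $\eta$-typical and satisfies $|V_S-V_D|\le\eta$. Its output $h$ then has excess error at most $t+\eta\le\alpha$.

Let $\varphi(t)=\inf\{V_D(f):\mathcal E_D(f)\le t\}$ for $t>0$. This function is nonincreasing with values in $[0,2]$, and
$$\varphi(t+\eta)\le V_D(h)\le\varphi(t-\eta)+2\eta .$$
For two such samples, (6) gives
$$\mathbb E_t\,\Delta_D(h,h')\le2\eta+\frac4\alpha\int_{\alpha/4}^{\alpha/2}\big(\varphi(t-\eta)-\varphi(t+\eta)\big)\,dt\le\frac{18\eta}\alpha=\frac{\gamma\rho}2 .$$
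Markov's inequality and the two sample failure probabilities complete the proof. ∎

**Part (b).** We use three facts about o-minimal structures [15]:

- Definability is preserved by first-order operations, including infima and suprema.
- A definable class has finite VC dimension.
- For each definable family of subsets of $\mathbb R$ there is a constant $C$ such that every member is a union of at most $C$ points and intervals.

After a semialgebraic change of parameters, assume $\mathcal W\subseteq(0,1)^p$. For a sample $Z$, write $\mathcal E_Z(w)=\mathcal E_Z(h_w)$, with value $+\infty$ outside $\mathcal W$. Define
$$\Sigma_Z(w_{<j},t)=\{s:\ \mathcal E_Z(w_{<j},s,w_{>j})\le t\text{ for some }w_{>j}\}.$$

> **Procedure 2.** Let $\kappa=\alpha/(2p+2)$. Using the seed, draw independent $t_i$ uniformly from $[i\kappa,(i+1)\kappa]$ for $i\in[2p]$. For $j=1,\dots,p$, set
>
> 1. $a_j=\inf\Sigma_S(w_{<j},t_{2j-1})$, with $\inf\emptyset=1$;
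> 2. $b_j=\sup\{b\in[a_j,1]:(a_j,b)\subseteq\Sigma_S(w_{<j},t_{2j})\}$;
> 3. $w_j=(a_j+b_j)/2$.
>
> Output $h_w$.

*Accuracy.* We show by induction that $w_j\in\Sigma_S(w_{<j},t_{2j})$. The set in step 1 is nonempty. For $j=1$ this holds because an empirical minimizer exists, and for $j>1$ because $t_{2j-1}\ge t_{2j-2}$.

If $b_j>a_j$, the claim follows from step 2. If $b_j=a_j$, the set in step 1 contains no interval $(a_j,b)$ with $b>a_j$. Being a finite union of points and intervals, it then contains its infimum $a_j=w_j$, and the claim follows again.

Thus $w\in\mathcal W$ and $\mathcal E_S(w)\le t_{2p}\le\alpha-\kappa$. On a $\kappa$-typical sample, the excess error is at most $\alpha$.

*Monotonicity.* Write $z=(a_1,b_1,\dots,a_p,b_p)$. The procedure has the form $z_i=\psi^S_i(z_{<i},t_i)$, where $\psi_i^S:[0,1]^{i-1}\times\mathbb R\to[0,1]$ is monotone in its last argument. For a fixed sample size, $\psi_i^S(z_{<i},t)$ is definable jointly in $(S,z_{<i},t)$.

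If $|\mathcal E_S-\mathcal E_Z|\le\epsilon$ on $\mathcal W$, then $\Sigma_Z(\cdot,t-\epsilon)\subseteq\Sigma_S(\cdot,t)\subseteq\Sigma_Z(\cdot,t+\epsilon)$. Consequently,
$$\psi^S_i(z_{<i},t)\ \text{ lies between }\ \psi^Z_i(z_{<i},t-\epsilon)\ \text{ and }\ \psi^Z_i(z_{<i},t+\epsilon).\tag{7}$$

*Reference functions.* Fix $D$. For each $\epsilon$ there exists an $\epsilon$-typical sample whose size depends only on $\epsilon$ and $\mathcal H$. We use such samples only in the analysis.

Let $Z_0$ be $\gamma$-typical, so that hypotheses that agree on $Z_0$ are within distance $\gamma$. Let $F_{2p}(z)$ be the labeling of $Z_0$ by the hypothesis that $z$ determines, or a dummy value if the corresponding $w$ is outside $\mathcal W$.

We define finite-valued functions $F_i(z_{\le i};t_{>i})$ by descending induction. Each is given by a formula that does not depend on $D$, with the reference samples as parameters. Given $F_i$, the third fact supplies $C_i\ge1$ such that $F_i$, as a function of $z_i$, is locally constant outside at most $C_i$ points. The constant $C_i$ depends neither on $D$ nor on the other arguments. Put $\eta_i=\rho\kappa/(64pC_i)$, choose an $\eta_i$-typical sample $Z_i$, and define
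$$F_{i-1}(z_{<i};t_{\ge i})=F_i\big(z_{<i},\psi_i^{Z_i}(z_{<i},t_i);t_{>i}\big).$$
The size of $Z_i$ does not depend on $D$, so the induction continues. Its last function $F_0$ depends only on the seed and on $D$.

*Replicability.* Choose $n$ so that $S$ is $(\min_i\eta_i)$-typical except with probability $\min(\beta,\rho/4)$. This $n$ is independent of $D$, and it gives accuracy because $\eta_i\le\kappa$.

Fix such a sample and an index $i$, and condition on all cutoffs except $t_i$. This fixes $z_{<i}$ and the exceptional points of $F_i$. By (7), both $z_i$ and $\psi_i^{Z_i}(z_{<i},t_i)$ lie in the closed interval with endpoints $\psi_i^{Z_i}(z_{<i},t_i\pm2\eta_i)$. Hence
$$F_i(z_{\le i};t_{>i})=F_{i-1}(z_{<i};t_{\ge i})$$
unless that interval is nondegenerate and contains an exceptional point $e$.

For a nondecreasing function $\psi$, each of the sets
$$\{t:\psi(t-2\eta_i)\le e<\psi(t+2\eta_i)\},\qquad\{t:\psi(t-2\eta_i)<e\le\psi(t+2\eta_i)\}$$
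has measure at most $4\eta_i$. The nonincreasing case is symmetric. The equality above therefore fails with probability at most $8\eta_iC_i/\kappa=\rho/(8p)$.

Sum over the $2p$ indices and add the probability of an atypical sample. A run then labels $Z_0$ according to $F_0(t_1,\dots,t_{2p})$ except with probability $\rho/2$. Two runs with the same seed thus agree on $Z_0$, and so are within distance $\gamma$, with probability at least $1-\rho$. ∎
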